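\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\Gal}{Gal}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\spann}{span}
\renewcommand{\labelenumi}{\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Recovering frequency sparse graph signals\\ from sets with small boundary}
\author{Claude}
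\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known subspace methods for graph signals with $s$ unknown frequencies sample whole neighbourhoods of radius at least $s$. These can be exponentially large in $s$ or cover the graph. We give a subspace method for arbitrary sampling sets, in which the size of the boundary takes the place of the radius. On every tree, $4s-2$ samples suffice for all signals with zero-free components. For almost all edge weights, $O(ks)$ samples suffice on graphs of treewidth $k$ and $O(s^2)$ samples on planar graphs, for all signals and without a bound on the degrees. For signals of mean zero, our rank condition is also necessary for any method that sees only the edges meeting the sampling set. Among such methods, the above orders are optimal.
\end{abstract}

\section{Introduction}

A signal on a graph with $n$ vertices is frequency sparse if it is a combination of $s\ll n$ Laplacian eigenvectors. If these eigenvectors are not known in advance, $2s$ samples are needed, and any $2s$ samples are enough when no minor of the eigenvector matrix vanishes \cite{FoRa13,Em23}. The reconstruction behind this statement searches through all supports. Prony's method avoids the search on circulant graphs \cite{KoDr19}, and on general graphs the support can be identified from repeated aggregations at one vertex \cite{Marques16}. Emmrich, Juhnke-Kubitzke and Kunis \cite{EJK} obtained two explicit methods for general graphs. The first samples the neighbourhood of radius $2s-1$ of a vertex at which no active eigenvector vanishes \cite[Thm.~3.2]{EJK}. The second, which contains the first, samples several neighbourhoods of radius at least $s$ under a rank condition \cite[Thm.~3.7]{EJK}. To our knowledge, these are still the best guarantees for subspace methods with vertex samples. Both take at least $2^{\lfloor s/2\rfloor}$ samples on a large complete binary tree, and for $s\ge2$ they sample every vertex of a graph of diameter two.

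In this note we show that the sampling set need not contain any large neighbourhood. It only has to be about $2s$ times as large as its boundary. Our results are the following.
\begin{enumerate}
\item For an arbitrary sampling set $W$, we give a rank condition for recovery which includes both theorems of \cite{EJK}. For signals of mean zero with $s$ active frequencies, it is necessary for every \emph{local} method, that is, one which knows only the samples and the weighted edges meeting $W$ (Theorem~\ref{thm:local}).
\item Every tree has a vertex $v$ such that the hypothesis of \cite[Thm.~3.2]{EJK} at $v$, with simple active eigenvalues, gives recovery from $4s-2$ samples (Theorem~\ref{thm:tree}).
\item All $s$-sparse signals can be recovered in polynomial time from $O(ks)$ samples on graphs of treewidth $k$, and from $O(s^2)$ samples on graphs excluding a fixed minor (Theorem~\ref{thm:sep}). Here we assume either of the two sufficient conditions proposed in \cite{EJK}: irreducibility of the nontrivial part of the characteristic polynomial, or nonvanishing minors (with simple spectrum). We prove that both hold on every connected graph for almost all edge weights.
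\item For local methods, the orders $ks$ and $s^2$ cannot be improved, and regular graphs of large girth require exponentially many samples (Theorem~\ref{thm:lower}).
\end{enumerate}
All statements concern exact samples and exact arithmetic. We make no claim about stability.

Prony's method with general sampling functionals is due to Peter and Plonka \cite{PePl13} and Stampfer and Plonka \cite{StPl20}, see also \cite{AlKr16}. Our contribution lies in finding the functionals that few vertex samples provide, and in the converse. These functionals form a chain of subspaces familiar from observability in linear control theory \cite{Wo85}. The use of Galois conjugation to obtain independent eigenvectors is due to Emmrich \cite{Em23}. Generic weights were known to give simple eigenvalues and zero-free eigenvectors \cite{PoPePa18}, and nonconstant eigenvectors with distinct entries \cite{Pi26}.

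Section~2 fixes the signal model and gives a first example. Section~3 contains the method, the sampling bounds and their optimality. Section~4 carries the method over to simplicial complexes.

\section{Preliminaries}

Let $G=(V,E)$ be a simple connected graph on $V=[n]$, $n\ge 2$, with edge weights $c_e>0$. Its Laplacian is given by
\[
(Lf)(v)=\sum_{w\sim v}c_{\{v,w\}}\,(f(v)-f(w)),
\]
and unit weights give the setting of \cite{EJK}. The eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, and $U=(u_1,\dots,u_n)$ is a matrix of orthonormal eigenvectors. It is called \emph{Chebotarev} if all its minors are nonzero. Let $F\subset\R$ be the field generated by the weights and put
\[
\xi(x)=\det(xI-L)/x\in F[x].
\]
The weights are \emph{generic} if they are algebraically independent over $\Q$. Almost all weights are generic.

A signal is \emph{$s$-sparse} if
\begin{equation}\label{eq:model}
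f=\sum_{j\in S}\beta_ju_j,\qquad \beta_j\ne0,\quad |S|\le s,
\end{equation}
with pairwise distinct \emph{active eigenvalues} $\lambda_j$, $j\in S$. Unless a basis has been fixed, the basis of a multiple eigenspace may be adapted to $f$. The signal has mean zero if and only if $1\notin S$. To \emph{recover} $f$ means to compute $S$ and the $\beta_j$ from the samples, given $L$ and its eigenpairs. Running times count arithmetic operations and comparisons.

For $W\subset V$, we write $W^c=V\setminus W$ and denote by $\R^W$ the space of signals vanishing outside $W$. Subscripts as in $f_W$ and $L_{W^c,W}$ denote restrictions, $e_v$ is the unit vector at $v$, and $N(v,k)$ is the set of vertices at most $k$ edges away from $v$. The \emph{boundary} $\bd W$ consists of the vertices of $W$ with a neighbour in $W^c$. We set
\[
b(W)=\rank L_{W^c,W}\le|\bd W|.
\]
The central objects of this note are the spaces of \emph{test vectors}
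\[
K_m(W)=\{\varphi\in\R^n:\ L^k\varphi\in\R^W\text{ for }k=0,\dots,m\}.
\]
They depend only on the weighted edges meeting $W$, and they have bases in $F^n$. For $\varphi\in K_m(W)$, the samples $f_W$ determine the numbers
\begin{equation}\label{eq:moments}
\ip{L^k\varphi}{f}=\sum_{j\in S}\beta_j\ip{\varphi}{u_j}\lambda_j^k,\qquad k=0,\dots,m.
\end{equation}
Inside $K_m(W)$, the space $K_{m+1}(W)$ is defined by $L_{W^c,W}(L^m\varphi)_W=0$, which amounts to at most $b(W)$ linear conditions. Therefore
\begin{equation}\label{eq:dim}
\dim K_m(W)\ge|W|-m\,b(W).
\end{equation}
The test vectors used in \cite{EJK} are the vectors $L^ke_v$, which stay inside $W$ because $v$ is far from $W^c$. Those provided by \eqref{eq:dim} may instead stay inside $W$ by cancellation.

\begin{example}[Star graph]
For $p(x)=\prod_{i=1}^m(x-\mu_i)$ with distinct $\mu_i$, Lagrange interpolation of $x^k$ gives
\begin{equation}\label{eq:lagrange}
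\sum_{i=1}^m\frac{\mu_i^k}{p'(\mu_i)}=\delta_{k,m-1},\qquad k=0,\dots,m-1.
\end{equation}
Consider a star with centre $v=n$, in which the edges to the leaves $1,\dots,m$, $m=2s-1$, have distinct weights $\mu_1,\dots,\mu_m$. Let $W=\{1,\dots,m,v\}$. Put $\varphi(i)=1/(\mu_ip'(\mu_i))$ for $i\le m$, and $\varphi=0$ elsewhere. By \eqref{eq:lagrange}, $(L^k\varphi)(v)$ vanishes for $k<m$ and equals $-1$ for $k=m$, while $(L^k\varphi)(i)=\mu_i^k\varphi(i)$ for $i,k\le m$. Hence $\varphi\in K_{2s-1}(W)$ and $p(L)\varphi=-e_v$, so $u_j(v)\ne0$ implies $\ip{\varphi}{u_j}\neq0$. Prony's method applied to \eqref{eq:moments} now works with $2s$ samples, whereas $N(v,2s-1)=V$.
\end{example}

\section{Sampling and reconstruction methods}

We first decide when a given set $W$ reveals the active eigenvalues. We then show that a small boundary is enough for recovery, construct small sets with this property, and prove lower bounds for their size.

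\subsection{Sampling sets determining the active eigenvalues}

The methods of \cite{EJK} find the active eigenvalues without looking at the graph beyond the sampling set. The following definition describes when this is possible at all, regardless of running time.

\begin{definition}
Let $f$ be a signal \eqref{eq:model} with $|S|=s$. The set $W$ \emph{determines the active eigenvalues of $f$ locally} if the following holds. Whenever $G'$ is a connected weighted graph containing $W$ in which the edges meeting $W$ and their weights are the same as in $G$, every $s$-sparse signal $f'$ on $G'$ with $f'_W=f_W$ has the same active eigenvalues as $f$.
\end{definition}

\begin{theorem}\label{thm:local}
Let $W\subset V$, let $f$ be $s$-sparse, let $\varphi_1,\dots,\varphi_t\in K_s(W)$, and set
\[
B=\big(\beta_j\ip{\varphi_i}{u_j}\big)_{i=1,\dots,t;\;j\in S}.
\]
\begin{enumerate}
\item If the nonzero columns of $B$ are linearly independent, then Algorithm~\ref{alg} returns exactly these columns and the corresponding eigenvalues $\lambda_j$.
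\item Suppose that the $\varphi_i$ span $K_s(W)$, that $|S|=s$, and that $f$ has mean zero. Then $W$ determines the active eigenvalues of $f$ locally if and only if $\rank B=s$. If $\rank B<s$, a graph $G'$ violating the definition is obtained from $G$ by attaching leaves.
\end{enumerate}
\end{theorem}

\begin{algorithm}[ht]
\caption{Recovery from samples on an arbitrary set}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} Sparsity $s$, samples $f_W$, weighted edges meeting $W$, and test vectors $\varphi_1,\dots,\varphi_t\in K_s(W)$, by default a basis
\State Set up $H\in\R^{t\times(s+1)}$ with $H_{i,k}=\ip{L^k\varphi_i}{f}$, $k=0,\dots,s$
\State Find the monic polynomial of least degree whose coefficient vector lies in $\ker H$
\State Compute its roots $\mu_1,\dots,\mu_r$
\State Solve $H=B'\cdot(\mu_j^k)_{j=1,\dots,r;\;k=0,\dots,s}$ for $B'\in\R^{t\times r}$
\State \textbf{Output:} $\mu_1,\dots,\mu_r$ and $B'$
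\end{algorithmic}
\end{algorithm}

The weights of the new leaves will come from the following lemma.

\begin{lemma}\label{lem:leaves}
Let $\mu_1,\dots,\mu_s>0$ be distinct. Every $y\in\R^s$ is a finite sum of vectors
\[
\gamma(c)=\Big(\frac{c}{\mu_j-c}\Big)_{j=1,\dots,s},\qquad c\in(0,\infty)\setminus\{\mu_1,\dots,\mu_s\}.
\]
\end{lemma}
\begin{proof}
Put $c_j(\tau)=\mu_j\tau/(1+\tau)$. The $j$-th entry of $\gamma(c_j(\tau))$ equals $\tau$, and $c_j(\tau)\to\mu_j$ as $|\tau|\to\infty$. Hence there are $\tau_0$ and $M$ such that, for $|\tau|\ge\tau_0$ and all $j$, the number $c_j(\tau)$ is admissible and $\|\gamma(c_j(\tau))-\tau e_j\|_\infty\le M$. Let $T=\tau_0+\|y\|_\infty+2sM$. On the cube $\|x-y\|_\infty\le2sM$ we have
\[
\sum_{j=1}^s\big(\gamma(c_j(T+x_j))+\gamma(c_j(-T))\big)=x+R(x)
\]
with $R$ continuous and $\|R(x)\|_\infty\le2sM$. The map $x\mapsto y-R(x)$ sends the cube to itself. By Brouwer's theorem it has a fixed point, at which the sum equals $y$.
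\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
We identify polynomials of degree at most $s$ with their coefficient vectors. By \eqref{eq:moments},
\begin{equation}\label{eq:factor}
H=B\cdot(\lambda_j^k)_{j\in S;\;k=0,\dots,s},\qquad Hp=\big(\ip{p(L)\varphi_i}{f}\big)_i=B\cdot(p(\lambda_j))_{j\in S}.
\end{equation}
Let $S'$ index the nonzero columns of $B$. If they are independent, then $Hp=0$ holds exactly when $p(\lambda_j)=0$ for all $j\in S'$. The algorithm thus finds $\prod_{j\in S'}(x-\lambda_j)$. The Vandermonde matrix in its last step has full row rank, which proves i).

For ii), put $p_0(x)=\prod_{j\in S}(x-\lambda_j)$. If $\rank B=s$, then $p_0$ spans $\ker H$. A pair $(G',f')$ as in the definition leads to the same matrix $H$. By \eqref{eq:factor} for $f'$, the monic polynomial whose simple roots are the active eigenvalues of $f'$ lies in $\ker H$, so it equals $p_0$.

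Now let $\rank B<s$, which forces $W\ne V$. Then $\dim\ker H\ge2$, so $\ker H$ contains a polynomial $q\ne0$ of degree less than $s$. For small $\varepsilon>0$, the monic polynomial $p=p_0+\varepsilon q$ has distinct positive roots $\mu_1,\dots,\mu_s$, and its set of roots differs from that of $p_0$. By \eqref{eq:factor}, $f$ is orthogonal to $p(L)K_s(W)$. We construct a signal with active eigenvalues $\mu_1,\dots,\mu_s$ in two steps.

\emph{Step 1: decomposition on $W$.} We claim that there are $g_1,\dots,g_s\in\R^n$ with
\begin{equation}\label{eq:localdec}
f_W=\sum_{j=1}^s(g_j)_W\qquad\text{and}\qquad r_j:=(L-\mu_j)g_j\ \text{ vanishing on }W.
\end{equation}
A vector $x\in\R^W$ has an extension $g$ with $((L-\mu)g)_W=0$ if and only if $(L_{W,W}-\mu)x$ lies in the range of $L_{W,W^c}$. This range is the orthogonal complement of $K_1(W)$ in $\R^W$. So the extendable vectors form the orthogonal complement of $(L-\mu)K_1(W)$ in $\R^W$, and the claim follows once we show
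\[
\bigcap_{j=1}^s(L-\mu_j)K_1(W)\subset p(L)K_s(W).
\]
Let $\psi=(L-\mu_j)\psi_j$ with $\psi_j\in K_1(W)$ for all $j$, and put $\varphi^{(k)}=\sum_j\mu_j^k\psi_j/p'(\mu_j)\in\R^W$. By \eqref{eq:lagrange},
\[
L\varphi^{(k)}=\varphi^{(k+1)}+\delta_{k,s-1}\psi,\qquad k=0,\dots,s-1.
\]
Hence $\varphi^{(0)}\in K_s(W)$ and $p(L)\varphi^{(0)}=\sum_jp(\mu_j)\psi_j/p'(\mu_j)+\psi=\psi$.

\emph{Step 2: removal of the residuals.} We treat each $w\in W^c$ separately and write $c_\ell$ for the weight of the edge to a new leaf $\ell$. For every $j$ with $g_j(w)=0$, attach to $w$ two leaves of weight $\mu_j$. By Lemma~\ref{lem:leaves}, we can attach further leaves, with weights outside $\{\mu_1,\dots,\mu_s\}$, such that the sum over all new leaves at $w$ satisfies
\[
\sum_\ell\frac{c_\ell}{\mu_j-c_\ell}=-\frac{r_j(w)}{\mu_jg_j(w)}\qquad\text{for all $j$ with }g_j(w)\ne0.
\]
If $g_j(w)\ne0$, extend $g_j$ by $g_j(\ell)=c_\ell\,g_j(w)/(c_\ell-\mu_j)$. If $g_j(w)=0$, give $g_j$ the values $1$ and $r_j(w)/\mu_j-1$ on the two leaves of weight $\mu_j$, and the value $0$ on the other new leaves at $w$. In both cases,
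\[
c_\ell(g_j(\ell)-g_j(w))=\mu_jg_j(\ell)\quad\text{for each }\ell,\qquad \sum_\ell c_\ell(g_j(w)-g_j(\ell))=-r_j(w).
\]
Thus the extended vector $g_j$ is a nonzero eigenvector of the enlarged graph $G'$ with eigenvalue $\mu_j$. No edge meeting $W$ was changed, and $f'=\sum_jg_j$ agrees with $f$ on $W$ by \eqref{eq:localdec}.
\end{proof}

If $W$ contains the neighbourhoods $N(v_i,s-1+r_i)$, then $L^ke_{v_i}\in K_s(W)$ for $k<r_i$, and part i) with these test vectors gives \cite[Thm.~3.7]{EJK}. The next corollary extends \cite[Thm.~3.2]{EJK}, which corresponds to $e_v\in K_{2s-1}(W)$. Let
\[
J(W)=\{j\in[n]:\ u_j\perp K_{2s-1}(W)\}.
\]

\begin{corollary}\label{cor:visible}
For every $s$-sparse signal, Algorithm~\ref{alg} with suitable test vectors returns exactly the eigenvalues $\lambda_j$, $j\in S\setminus J(W)$, together with the numbers $\beta_j\ip{\varphi}{u_j}$ for $\varphi$ in a basis of $K_{2s-1}(W)$.
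\end{corollary}
\begin{proof}
Take the vectors $L^k\varphi\in K_s(W)$ with $k<s$ and $\varphi$ in this basis. The columns of $B$ with $j\in J(W)$ vanish. If $Bx=0$, then $\sum_{j\in S}x_j\beta_j\ip{\varphi}{u_j}\lambda_j^k=0$ for all $k<s$. As the $\lambda_j$ are distinct, $x_j\ip{\varphi}{u_j}=0$ for all $j$ and $\varphi$. Hence $x_j=0$ for $j\notin J(W)$, and Theorem~\ref{thm:local}~i) applies.
\end{proof}

\begin{remark}[Computational complexity and local components]
Once $L_{W^c,W}$ has been reduced to $b(W)$ independent rows, a basis of $K_s(W)$ and its images under $L,\dots,L^s$ cost $O(s|W|^3)$ operations. Each signal then costs $O(st|W|+s^2t+s^3)$ operations and the roots of one polynomial of degree at most $s$. If the spectrum is known, the roots are found by evaluation. When all active eigenvalues have been found, their Lagrange polynomials $\ell_j$ yield $\beta_j\ip{\psi}{u_j}=\ip{\ell_j(L)\psi}{f}$ for all $\psi\in K_{s-1}(W)$. This includes the local eigenvectors of \cite[Thm.~3.2]{EJK}.
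\end{remark}

\subsection{Sampling a set with small boundary}

The set $J(W)$ does not depend on the signal. We can therefore treat it like the set of erased positions in the decoding of BCH codes \cite{Fo65}, and find its coefficients from a linear system.

\begin{theorem}\label{thm:boundary}
Let $|W|>(2s-1)b(W)$. Every $s$-sparse signal with $S\subset\mathcal I$ can be recovered from $f_W$ in polynomial time in each of the following cases.
\begin{enumerate}
\item The polynomial $\xi$ is irreducible over $F$, and $\mathcal I=[n]$.
\item The basis $U$ and $\mathcal I\subset[n]$ are fixed, the eigenvalues $\lambda_j$, $j\in\mathcal I$, are distinct, and any at most $(2s-1)b(W)+1$ columns of $U_{W,\mathcal I}$ are linearly independent.
\end{enumerate}
Case ii) applies with $\mathcal I=[n]$ if the spectrum is simple and $U$ is Chebotarev.
\end{theorem}

For case i), and for the sharper bound below, we apply the conjugation argument of \cite[Thms.~12 and 14]{Em23} to an arbitrary subspace. We write $\Gal(\xi)=\Sym(n-1)$ if $\xi$ is separable and its Galois group over $F$ contains all permutations of the roots.

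\begin{lemma}\label{lem:conj}
Let $W\ne V$, let $\varphi_1,\dots,\varphi_t\in F^n\cap\R^W$, $t\ge1$, be linearly independent, and put $a_j=(\ip{\varphi_i}{u_j})_{i=1,\dots,t}$. If $\xi$ is irreducible over $F$, then $a_j\ne0$ for all $j\ge2$. If $\Gal(\xi)=\Sym(n-1)$, then any at most $t$ of the nonzero vectors among $a_1,\dots,a_n$ are linearly independent.
\end{lemma}
\begin{proof}
In both cases the spectrum is simple, so we may rescale the $u_j$ to have entries in the splitting field of $\xi$. An element $\sigma\in\Gal(\xi)$, applied entrywise, maps $u_j$ to a nonzero multiple of $u_{\sigma(j)}$, where $\sigma(1)=1$. It fixes the $\varphi_i$. Hence the families $(a_j)_{j\in A}$ and $(a_j)_{j\in\sigma(A)}$ have the same rank for every $A\subset[n]$.

A combination of the $\varphi_i$ orthogonal to $u_2,\dots,u_n$ is constant and vanishes on $W^c$, so it is zero. Thus $a_2,\dots,a_n$ span $\R^t$, and transitivity gives the first claim. Moreover, some $t$ of these vectors form a basis, and if $a_1\ne0$, some $t-1$ of them form a basis together with $a_1$. If $\Gal(\xi)=\Sym(n-1)$, every choice of $t$, respectively $t-1$, of them does.
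\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}]
We may assume $W\ne V$. Put $J=J(W)\cap\mathcal I$. Corollary~\ref{cor:visible} yields the indices $j\in S\setminus J$ and their coefficients $\beta_j$. After subtracting these components, we are left with the samples of a combination of the $u_j$, $j\in J$. It remains to show that $U_{W,J}$ has independent columns.

In case i), $K_{2s-1}(W)\ne\{0\}$ by \eqref{eq:dim}. Lemma~\ref{lem:conj} gives $J\subset\{1\}$, and $u_1$ has no zero. In case ii), the columns of $U_{W,J}$ lie in the orthogonal complement of $K_{2s-1}(W)$ in $\R^W$, which has dimension at most $(2s-1)b(W)$ by \eqref{eq:dim}. The hypothesis first shows that $|J|\le(2s-1)b(W)$, and then that these columns are independent.
\end{proof}

For generic weights, about half as many samples suffice, and the rank condition no longer depends on the signal.

\begin{theorem}\label{thm:generic}
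Every connected graph with generic weights satisfies $\Gal(\xi)=\Sym(n-1)$. For any weights with this Galois group, $U$ is Chebotarev and the following holds.
\begin{enumerate}
\item If $\dim K_s(W)\ge s$, in particular if $|W|\ge s(b(W)+1)$, then Algorithm~\ref{alg} finds all nonzero active eigenvalues of every $s$-sparse signal, and the signal can be recovered in polynomial time.
\item Let $f$ have mean zero and $|S|=s$. Then $W$ determines the active eigenvalues of $f$ locally if and only if $\dim K_s(W)\ge s$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume first that $\Gal(\xi)=\Sym(n-1)$. Lemma~\ref{lem:conj} applied to unit vectors shows that $U$ is Chebotarev, which is \cite[Thm.~12]{Em23}. Claims i) and ii) are clear for $W=V$. If $W\neq V$ and $\dim K_s(W)\ge s$, apply the lemma to a basis of $K_s(W)$ in $F^n$. The nonzero columns of $B$ are then independent, and only the column $j=1$ can vanish. Both claims follow from Theorem~\ref{thm:local}, since $\rank B\le\dim K_s(W)$ and a remaining constant component can be read off from one sample.

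To determine the Galois group, we regard the weights as indeterminates. We reduce to trees and remove leaves as in \cite{PoPePa18,Pi26}; a related induction for Tutte polynomials appears in \cite{BoCaMu12}. We use the specialisation theorem \cite[Ch.~VII, \S2]{La02}: if setting some indeterminates to zero turns the monic polynomial $\xi$ into a separable polynomial $\bar\xi$, then $\xi$ is separable, the specialisation extends to a ring homomorphism mapping the roots of $\xi$ bijectively to those of $\bar\xi$, and under this bijection $\Gal(\bar\xi)$ is a subgroup of $\Gal(\xi)$. Setting the weights outside a spanning tree to zero, we may thus assume that $G$ is a tree.

The case $n=2$ is trivial. Let $n\ge3$, let $c$ be the weight of the edge at a leaf, and let $\xi_0$ belong to the tree without this leaf. Then $\xi|_{c=0}=x\,\xi_0$, which is separable by induction and because $\xi_0(0)\ne0$. Let $\theta$ be the root of $\xi$ that specialises to $0$. By induction, $\Gal(\xi)$ contains all permutations fixing $\theta$. If it also contains one that moves $\theta$, it is transitive of order at least $(n-1)(n-2)!$, and we are done.

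Otherwise $\theta\in F$. Being integral over the polynomial ring in the weights, $\theta$ belongs to this ring. So $\xi=(x-\theta)\eta$ with a polynomial $\eta$, and $\eta|_{c=0}=\xi_0$. Since $\xi$ is homogeneous in $x$ and the weights, $\theta$ is a linear form. It vanishes for $c=0$, hence $\theta=ac$ with $a\in\Q$. Let $P$ be the product of the other weights. The matrix-tree theorem gives
\[
\xi(0)=(-1)^{n-1}n\,cP,\qquad \xi_0(0)=(-1)^{n-2}(n-1)P.
\]
Dividing $\xi(0)=-ac\,\eta(0)$ by $c$ and then setting $c=0$ yields $a=n/(n-1)$. For unit weights, this number would be an eigenvalue of an integer matrix. That is impossible, since it is rational and not an integer.
\end{proof}

\begin{example}[Umbrella graph]
The umbrella graph of \cite{EJK} consists of the path $1,\dots,n-2$, a further vertex $n$, and a vertex $n-1$ joined to all others. As $N(v,2)=V$ for every $v$, both methods of \cite{EJK} use all $n$ samples when $s\ge2$. For $n>3s$, the set $W=\{1,\dots,3s-1,n-1\}$ has at most two boundary vertices. With generic weights, these $3s$ samples recover every $s$-sparse signal.
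\end{example}

\begin{remark}[Integer weights]
As in \cite{Pi26}, a Krylov determinant allows us to replace generic weights by small integers. Let $W\ne V$ and $|W|>(2s-1)|\bd W|$. By \eqref{eq:dim} and Cramer's rule, there is a nonzero vector $\varphi$ of integer polynomials in the weights, of degree at most $2sn$, which lies in $K_{2s-1}(W)$ for all weights. With $\mathbf 1=(1,\dots,1)^\top$, the polynomial
\[
\det(\mathbf 1,L\varphi,\dots,L^{n-1}\varphi)=\pm\sqrt n\prod_{j\ge2}\lambda_j\ip{\varphi}{u_j}\prod_{2\le i<j}(\lambda_j-\lambda_i)
\]
has degree at most $3sn^2$. It is nonzero by Theorem~\ref{thm:generic} and Lemma~\ref{lem:conj}. Wherever it does not vanish, the spectrum is simple and $J(W)\subset\{1\}$, so the proof of Theorem~\ref{thm:boundary} recovers all $s$-sparse signals. By the Schwartz--Zippel lemma, independent uniform weights from $[M]$ have this property with probability at least $1-3sn^2/M$.
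\end{remark}

\subsection{Sampling trees and graphs with small separators}

On trees, no algebraic hypothesis is needed.

\begin{theorem}\label{thm:tree}
Let $G$ be a tree with arbitrary positive weights and let $s\ge1$. One can compute in polynomial time a vertex $v$ and a set $W$ with $|W|\le4s-2$ such that every $s$-sparse signal with simple active eigenvalues and $u_j(v)\ne0$, $j\in S$, can be recovered from $f_W$ in polynomial time. This covers every $s$-sparse signal whose active eigenvectors have no zeros.
\end{theorem}
\begin{proof}
Root the tree, and let $T_w$ consist of $w$ and its descendants. A \emph{branch at $v$} is the union $X$ of $\{v\}$ and the sets $T_w$ for some children $w$ of $v$. It satisfies $\bd X\subset\{v\}$. Put
\[
Z(X)=\spann\{(L_{X,X})^ke_v:\ k\ge0\}\subset\R^X,\qquad z(X)=\dim Z(X),
\]
where $T_w$ is regarded as a branch at $w$. Let $w\notin X$ be a child of $v$. The only edge between $X$ and $T_w$ is $\{v,w\}$. Hence $Z(X)\oplus Z(T_w)$, which contains $e_v$ and $e_w$, is invariant under the principal submatrix of $L$ on $X\cup T_w$. This shows
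\begin{equation}\label{eq:subadd}
z(X\cup T_w)\le z(X)+z(T_w).
\end{equation}
If $z(T_w)<2s$ for all $w$, let $v$ be the root and $X=V$. Otherwise choose $v$ with $z(T_v)\ge2s$ and $z(T_w)<2s$ for all its children. Starting from $X=\{v\}$, add the sets $T_w$ one at a time until $z(X)\ge2s$. By \eqref{eq:subadd}, $z:=z(X)\le4s-2$ in both cases. Gaussian elimination gives a set $W\subset X$ of $z$ vertices such that restriction to $W$ is injective on $Z(X)$.

The orthogonal complement $Y$ of $Z(X)$ in $\R^X$ is invariant under $L_{X,X}$. Its elements vanish at $v$, so $L$ agrees with $L_{X,X}$ on $Y$. Thus $Y$ is spanned by eigenvectors of $L$ vanishing at $v$. An active eigenvector does not vanish at $v$ and has a simple eigenvalue, so it is orthogonal to all of them. Hence $f_X\in Z(X)$, and $f_W$ determines $f_X$. This settles the case $X=V$.

Otherwise $z\ge2s$. Orthonormalising the vectors $(L_{X,X})^ke_v$ gives a basis $q_1=e_v,q_2,\dots,q_z$ of $Z(X)$ in which $L_{X,X}$ is tridiagonal with nonzero off-diagonal entries. For $i\ge2$ we have $q_i(v)=0$ and therefore $Lq_i=L_{X,X}q_i$. By induction on $k\le z-1$, the vector $L^kq_z$ is a combination of $q_{z-k},\dots,q_z$ with nonzero coefficient at $q_{z-k}$. It follows that $q_z\in K_{2s-1}(X)$ and that $e_v=p(L)q_z$ for a polynomial $p$. For $j\in S$ we obtain
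\[
0\ne u_j(v)=p(\lambda_j)\ip{q_z}{u_j}.
\]
So $S\cap J(X)=\emptyset$, and Corollary~\ref{cor:visible} recovers $f$ from $f_X$.

Finally, we recall why a zero-free eigenvector $u$ of a tree has a simple eigenvalue. Let $g$ belong to the same eigenvalue. Summing the pointwise identity $u\,Lg-g\,Lu=0$ over one side of an edge $\{w,w'\}$ gives $u(w)g(w')=u(w')g(w)$. Hence $g/u$ is constant.
\end{proof}

For $\kappa\ge1$ and $0\le\alpha<1$, we say that $G$ has \emph{$(\kappa,\alpha)$-separators} if every set of $m$ vertices can be partitioned into $A_1,A_2,C$ with $|A_1|,|A_2|\le2m/3$, $|C|\le\kappa m^\alpha$, and no edge between $A_1$ and $A_2$.

\begin{theorem}\label{thm:sep}
Let $G$ have $(\kappa,\alpha)$-separators and let $s\ge1$. There is a nonempty set $W$, independent of the weights, with
\[
2s\,|\bd W|\le|W|\le\Big(\frac{16\kappa s}{1-\alpha}\Big)^{1/(1-\alpha)}.
\]
This set has the following properties.
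\begin{enumerate}
\item For all weights there is a vector $\varphi\ne0$ such that Algorithm~\ref{alg} finds from $f_W$ the active eigenvalues of every $s$-sparse signal with $\ip{\varphi}{u_j}\ne0$, $j\in S$.
\item If $\xi$ is irreducible over $F$, or if the spectrum is simple and $U$ is Chebotarev, then every $s$-sparse signal can be recovered from $f_W$ in polynomial time.
\item For generic weights, ii) applies, and $W$ locally determines the active eigenvalues of every signal of mean zero with $|S|=s$.
\end{enumerate}
\end{theorem}
\begin{proof}
We follow one branch of the usual recursive separation, cf.~\cite{Fr87}. Let $M$ be the stated upper bound, so that $\kappa M^{\alpha-1}=(1-\alpha)/(16s)$, and put $\rho(X)=|\bd X|/|X|$. Start with $X=V$, where $\rho(X)=0$. While $m=|X|>M$, take a partition $A_1,A_2,C$ of $X$ as above and put $X_i=A_i\cup C$. Since $|C|\le m/16$, we have $m/3\le|X_i|\le3m/4$. Moreover, $\bd X_i\subset(A_i\cap\bd X)\cup C$, and thus
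\[
\min_{i=1,2}\rho(X_i)\le\frac{|\bd X|+2|C|}{m+|C|}\le\rho(X)+2\kappa m^{\alpha-1}.
\]
Replace $X$ by a set $X_i$ attaining the minimum, and let $W$ be the final set. Read backwards, the sizes of the sets that were split exceed $M,\frac43M,(\frac43)^2M,\dots$. As $1-(3/4)^x\ge x/4$ on $[0,1]$, we get
\[
\rho(W)\le\frac{2\kappa M^{\alpha-1}}{1-(3/4)^{1-\alpha}}\le\frac{8\kappa M^{\alpha-1}}{1-\alpha}=\frac1{2s}.
\]
The three properties are clear if $W=V$. Otherwise $b(W)\ge1$, and $|W|\ge2s\,b(W)$ gives both $|W|>(2s-1)b(W)$ and $|W|\ge s(b(W)+1)$. Now i) is Corollary~\ref{cor:visible} with any nonzero $\varphi\in K_{2s-1}(W)$, ii) is Theorem~\ref{thm:boundary}, and iii) is Theorem~\ref{thm:generic}.
\end{proof}

\begin{remark}[Sampling effort]
The classical separator theorems give the following bounds, none of which depends on $n$ or on the degrees.
\begin{center}
\begin{tabular}{lccc}
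graph class & $\kappa$ & $\alpha$ & $|W|$\\ \hline
treewidth at most $k$ \cite{RoSe86} & $k+1$ & $0$ & $\le16(k+1)s$\\
planar \cite{LiTa79} & $2\sqrt2$ & $1/2$ & $O(s^2)$\\
no complete minor on $h$ vertices \cite{AlSeTh90} & $h^{3/2}$ & $1/2$ & $O(h^3s^2)$
\end{tabular}
\end{center}
These separators, and hence $W$, can be found in polynomial time, in the first row from a given tree decomposition. We do not know whether zero-free eigenvectors alone suffice for such bounds, as they do on trees.
\end{remark}

\subsection{Minimal sampling sets for local methods}

By Theorem~\ref{thm:local}, lower bounds for local methods reduce to statements about the supports of test vectors.

\begin{theorem}\label{thm:lower}
Suppose that $W$ locally determines the active eigenvalues of at least one signal of mean zero with $|S|=s\ge1$.
\begin{enumerate}
\item If $G$ is the $N\times N$ grid, $N\ge(s+1)^2$, with unit or generic weights, then $|W|\ge(s+1)^2/4$.
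\item Let $G$ consist of $N\ge2ks+2$ layers of $k$ vertices each, where two vertices are adjacent if they lie in consecutive layers. For generic weights, $|W|>ks$.
\item If $G$ is $d$-regular, $d\ge3$, with girth greater than $2s(d-1)^s$ and arbitrary positive weights, then $|W|\ge s(d-1)^s$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:local}~ii) gives $\dim K_s(W)\ge s$. In each case we assume that the claimed bound fails.

i) The space $K_s(W)$ is the kernel of a matrix of integer polynomials in the weights, so its dimension is smallest for generic weights. We may therefore assume unit weights and choose $0\neq\varphi\in K_s(W)$. Since $|W|<\lfloor N/2\rfloor$, the set $W$ misses two consecutive rows $r,r+1$ and two consecutive columns $r',r'+1$.

Let $\pi\colon\Z\to[N]$ be $2N$-periodic with $\pi(i)=\pi(1-i)=i$ for $i\in[N]$. Lifting signals along $\pi\times\pi$ intertwines $L$ with the Laplacian $\tilde L$ of $\Z^2$. The box
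\[
Q=\{r+2,\dots,r+2N-1\}\times\{r'+2,\dots,r'+2N-1\}
\]
contains exactly four preimages of each vertex of $W$. It is surrounded by a frame of width two containing none. Let $\psi_i$ be the lift of $L^i\varphi$, set to zero outside $Q$. Then $\psi_0\ne0$ and, because of the frame, $\tilde L\psi_i=\psi_{i+1}$ for $i<s$. Hence $(4-\tilde L)^s\psi_0$ has at most $4|W|$ nonzero entries. Its generating Laurent polynomial is a nonzero multiple of
\[
(x+x^{-1}+y+y^{-1})^s=x^{-s}(1+xy)^s(1+x/y)^s.
\]
By Descartes' rule of signs, a nonzero Laurent polynomial in $\tau$ divisible by $(1+\tau)^s$ has at least $s+1$ terms. So every line of direction $(1,1)$ or $(1,-1)$ that meets the support contains at least $s+1$ of its points. Take $s+1$ such points on one line of the first direction, and the lines of the second direction through them. This gives $4|W|\ge(s+1)^2$, a contradiction.

ii) As $|W|\le ks$, the set $W$ misses two consecutive layers $r,r+1$. Let $0\ne\varphi\in K_s(W)$. By symmetry, we may assume that $\varphi$ is nonzero on a layer before $r$. Let $i$ be the last such layer, and let $x\in\R^k$ be the restriction of $\varphi$ to it. Write $A_l$ for the invertible block of $L$ mapping layer $l$ to layer $l+1$, and put $M_0=I$ and $M_t=A_{i+t-1}\cdots A_i$. By induction on $t\le\min\{s,r-i\}$, the vector $L^t\varphi$ equals $M_tx\ne0$ on layer $i+t$ and vanishes on the layers $i+t+1,\dots,r+1$. In particular, $i+s<r$.

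The entries of $M_1,\dots,M_s$ generate the same field as those of $A_i,\dots,A_{i+s-1}$, so they are algebraically independent. Thus any $k$ of the $(s+1)k$ rows of $M_0,\dots,M_s$ are linearly independent. At most $k-1$ of them annihilate $x$, and each of the others belongs to a different vertex of $W$. Hence $|W|\ge ks+1$, a contradiction.

iii) Let $W_m\subset W$ be the union of the supports of the vectors in $K_m(W)$. Then $|W_s|\ge s$ and $W_m\subset W_{m-1}$. Fix $1\le m\le s$. Let $X$ and $Y$ be the sets of vertices outside $W_m$ with exactly one, respectively at least two, neighbours in $W_m$. If $x\in X$ has the neighbour $w\in W_m$, choose $\varphi\in K_m(W)$ with $\varphi(w)\ne0$. Then $(L\varphi)(x)\ne0$ and $L\varphi\in K_{m-1}(W)$, so $X\subset W_{m-1}$.

A cycle all of whose edges meet $W_m$ would have length at most $2|W_m|$, which is less than the girth. So these edges form a forest on $W_m\cup X\cup Y$, and summing its degrees gives
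\[
d|W_m|+|X|+2|Y|\le2(|W_m|+|X|+|Y|).
\]
Therefore $|W_{m-1}|\ge|W_m|+|X|\ge(d-1)|W_m|$. This yields $|W|\ge s(d-1)^s$, a contradiction.
\end{proof}

The grid is planar and the graph in ii) has treewidth at most $2k-1$. Attaching leaves preserves both properties. The orders $s^2$ and $ks$ in Theorem~\ref{thm:sep} are thus optimal for local methods on weighted graphs, even if the method is told the graph class. Part iii) shows that bounded degree cannot replace the separator hypothesis. The theorem makes no statement about methods that use the whole graph.

\section{Generalisation to simplicial complexes}

Let $\Delta$ be a finite simplicial complex with set of $k$-faces $\Delta_k$ and boundary matrices $\partial_k$. For $D=\partial_k$ and $D=\partial_{k+1}^\top$, the matrix $T=D^\top D$ is the down and the up Laplacian, respectively. Sparse combinations of its eigenvectors are recovered in \cite[Sec.~4]{EJK} from neighbourhoods of $k$-faces. Here too, the radius can be replaced by the size of a boundary. For $W\subset\Delta_k$, let $b_D(W)$ count the $(k-1)$-faces, respectively $(k+1)$-faces, that are incident both with a face in $W$ and with a face in $W^c=\Delta_k\setminus W$.

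\begin{theorem}
Let $u_j$, $j\in\mathcal I$, be eigenvectors of $T$ with distinct eigenvalues, and let $W\subset\Delta_k$. Suppose that any at most $(2s-1)b_D(W)+1$ of them are linearly independent on $W$. Then every combination $f$ of at most $s$ of these eigenvectors can be recovered from $f_W$ in polynomial time.
\end{theorem}
\begin{proof}
The matrix $T_{W^c,W}$ is the sum, over the rows $a$ of $D$, of the matrices $a_{W^c}^\top a_W$ of rank at most one. Only $b_D(W)$ summands are nonzero, so $\rank T_{W^c,W}\le b_D(W)$. The proofs of \eqref{eq:moments}, \eqref{eq:dim}, Theorem~\ref{thm:local}~i) and Corollary~\ref{cor:visible} use only the symmetry of $L$ and remain valid for $T$. The proof of Theorem~\ref{thm:boundary}~ii) needs only these facts and the independence hypothesis, so it applies as well.
\end{proof}

\end{document}
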